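# The block size needed for solving calm inequality systems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heerda and Kummer characterized calmness of finite $C^1$ inequality systems in a Banach space by an algorithm whose steps couple all almost active gradients. We ask how far this coupling can be reduced. Steps are composed of directions taken from uniformly totally bounded sets, each determined by only $r$ gradients. The path length must be at most a constant times the initial residual, with one constant for all normalized systems of calmness rank $\kappa$. In infinite-dimensional $L_p$, the least such $r$ is $1$ for $p=2$, is $2$ for $1<p<2$ and large $\kappa$, and has exact order $\kappa^{p/2}$ for $2<p<\infty$. In the last case, least-norm solutions of subsystems need order $\kappa^{p}$. If the dual space has trivial type, as for $\ell_1$, $c_0$ and $C[0,1]$, no finite $r$ suffices once $\kappa>12$. All lower bounds use linear systems which satisfy MFCQ.

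**Key words.** calmness, relative slack, block-iterative methods, lower bounds, type of a Banach space, Markov's inequality.

**Mathematics Subject Classification 2020.** 49J53, 90C31, 65Y20, 46B07.

## 1 Introduction

Calmness of a constraint system can be recognized from the behavior of a solution method. Heerda and Kummer [5], building on [8], showed this for the model

$$\text{Find } x\in X \text{ such that } g_i(x)\le 0,\quad i=1,\dots,m,\qquad g_i\in C^1(X,\mathbb R), \tag{1.1}$$

where $X$ is any real Banach space. Put $\phi=\max_i g_i$ and let $\phi(x^0)=0$. The system is *calm with rank* $\kappa$ at $x^0$ if

$$\text{each } x \text{ near } x^0 \text{ admits a solution } \hat x \text{ of (1.1) with } \|x-\hat x\|\le\kappa\,\phi(x)^+ . \tag{1.2}$$

Their method uses the relative slack $s_i(x)=(\phi(x)-g_i(x))/\phi(x)$.

**ALG3:** Start with $\lambda_1=1$. As long as $\phi(x^k)>0$, consider the system

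$$Dg_i(x^k)u\le \frac{s_i(x^k)}{\lambda_k}-\lambda_k\quad\forall i,\qquad \|u\|\le1. \tag{1.3}$$

If it has a solution $u$, go to $x^{k+1}=x^k+\lambda_k\phi(x^k)u$ and keep $\lambda_k$. If not, stay at $x^k$ and halve $\lambda_k$.

By [5, Theorem 4.5], calmness holds iff the $\lambda_k$ have a common positive lower bound for all starting points near $x^0$, and then the convergence is linear. No geometric property of $X$ is needed. The price is the convex problem (1.3), which is posed in $X$ and couples all almost active gradients. In Hilbert space, the relaxation method [1, 13] moves along one gradient at a time. So one may hope to improve ALG3 by building its steps from small blocks of gradients, as in row-action and block-iterative methods [4].

We write $B$ and $B^*$ for the closed unit balls of $X$ and $X^*$, and $\mathbb E$ for expectation. All random variables take finitely many values. The exponents $p,q\in(1,\infty)$ always satisfy $1/p+1/q=1$, and $\psi(t)=|t|^{q-1}\operatorname{sign}t$. For $\kappa\ge1$, let $\mathcal S(\kappa)$ be the class of all systems (1.1), with any $m$, which satisfy $\phi(x^0)=0$, (1.2) and $\|Dg_i(x^0)\|\le1$ for all $i$.

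**Definition 1.** An *$r$-rule* $U$ assigns a nonempty set $U(a)\subset B$ to each $a\in(X^*)^r$, subject to one condition: for every $\eta>0$ there is a number $N(\eta)$, independent of $a$, such that $N(\eta)$ balls of radius $\eta$ centered in $B$ cover $U(a)$. For finite $A\subset X^*$ put

$$U[A]=\operatorname{conv}\bigcup_{a\in A^r}U(a).$$

With $A(x)=\{Dg_1(x),\dots,Dg_m(x)\}$, a *$U$-sequence* is any sequence

$$x^{k+1}=x^k+t_ku^k,\qquad t_k\ge0,\quad u^k\in U[A(x^k)].\qquad\diamond$$

**Definition 2.** $U$ *solves* $\mathcal S(\kappa)$ if there is a constant $C$ with the following property. For each system in $\mathcal S(\kappa)$ and each $x^1$ near $x^0$, some $U$-sequence converges to a solution and satisfies

$$\sum_k t_k\le C\,\phi(x^1)^+ . \tag{1.4}$$

The *block size* $r_X(\kappa)$ is the least $r$ for which some $r$-rule solves $\mathcal S(\kappa)$. It is $\infty$ if there is none. $\diamond$

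**Remark 1.**

(i) A rule need not be continuous or measurable, and it may depend on $\kappa$. The set $U(a)$ may be one vector, or the unit ball of any subspace of fixed finite dimension. Blocks, weights and step sizes may be chosen with full knowledge of the system.

(ii) The constant $C$ may depend on $X$, $U$ and $\kappa$, but not on the system. Our lower bounds concern this uniform estimate. ALG3 satisfies it in every Banach space, cf. Remark 2.

(iii) Methods which accumulate an unlimited number of gradients in a dual iterate, like mirror descent [14], are not $r$-rules. $\diamond$

Our aim is to determine $r_X(\kappa)$. For infinite-dimensional spaces, Theorems 4.4 and 4.5 give the following.

| $X$ | $r_X(\kappa)$ |
|---|---|
| Hilbert space | $1$ |
| $L_p$, $1<p<2$ | $2$, for large $\kappa$ |
| $L_p$, $2<p<\infty$ | between $c_p\kappa^{p/2}$ and $C_p\kappa^{p/2}$ |
| $L_1$, $L_\infty$, $c_0$, $C(K)$ | $\infty$, for $\kappa>12$ |

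Section 2 relates rules to ALG3 and discusses the obvious candidates. Section 3 constructs rules of optimal order, and section 4 proves the lower bounds.

For further relations between stability and solution schemes see [7, 10]. Defects of iterated metric projections outside Hilbert space go back to Stiles [17]. We know of no earlier bounds for $r_X(\kappa)$ beyond those which follow from [1, 13] and from Maurey's sampling argument [16], cf. Lemma 2.2.

Two of our tools come from query complexity. The unitary operator in section 3.3 is due to Kothari and O'Donnell [9], and reading its powers as polynomials follows [2]. The use of Markov's inequality in section 4.2 follows Nisan and Szegedy [15]. The exponent $p/2$ also governs quantum estimation of a mean under a $q$-th moment bound [6, 3].

## 2 Comments in view of ALG3, sampling and projections

Whether a rule works is a question about finite sets of functionals.

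**Lemma 2.1.** *Let $U$ be an $r$-rule.*

*(i) Suppose there is $\delta\in(0,\frac1{10}]$ such that, for every finite $A\subset2B^*$ with $\operatorname{dist}(0,\operatorname{conv}A)\ge\frac1{2\kappa}$,*

$$\forall b\in\operatorname{conv}A\quad\exists u\in U[A]:\quad\langle b,u\rangle\le-2\delta. \tag{2.1}$$

*Then $U$ solves $\mathcal S(\kappa)$. Indeed, restrict (1.3) to $u\in U[A(x^k)]$. For each system in $\mathcal S(\kappa)$ and $x^1$ near $x^0$, ALG3 then keeps $\lambda_k\ge\delta/2$, and each move gives $\phi(x^{k+1})\le(1-\delta^2/8)\phi(x^k)$.*

*(ii) Suppose $U$ solves $\mathcal S(\kappa)$ with constant $C$. Let $A\subset B^*$ be finite, $\operatorname{dist}(0,\operatorname{conv}A)>1/\kappa$ and $b\in\operatorname{conv}A$. Then*

$$\sup\{|\langle b,u\rangle|\ \mid\ u\in U(a),\ a\in A^r\}\ge\frac1{C\kappa}.\qquad\diamond \tag{2.2}$$

*Proof.* (i) By (2.1), some $u\in U[A]$ satisfies $\langle a,u\rangle<-\delta$ for all $a\in A$. Otherwise, separation in $\mathbb R^A$ would give $b\in\operatorname{conv}A$ with $\langle b,u\rangle\ge-\delta$ on $U[A]$.

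Let $x$ be near $x^0$ with $\phi(x)>0$, and take $\hat x$ from (1.2). Continuity of the derivatives gives
$$g_i(x)+Dg_i(x)(\hat x-x)\le o(\phi(x)).$$
Hence $Dg_i(x)(\hat x-x)\le-\frac12\phi(x)$ whenever $s_i(x)\le\frac14$. So the hypothesis applies to $A=\{Dg_i(x)\mid s_i(x)\le\frac14\}$.

The resulting $u$ solves (1.3) at $x$ for every $\lambda\le\delta$, since the remaining indices satisfy $Dg_i(x)u\le2\le\frac1{4\lambda}-\lambda$. Thus $\lambda_k\ge\delta/2$. Near $x^0$, any solution of (1.3) with $\lambda\in[\delta/2,1]$ yields

$$g_i(x+\lambda\phi(x)u)\le(1-\lambda^2)\phi(x)+o(\phi(x))\le(1-\delta^2/8)\phi(x).$$

The step lengths therefore add up to at most $8\delta^{-2}\phi(x^1)$. By induction, the iterates stay in the neighborhood used above if $x^1$ is close enough to $x^0$. They converge to a solution.

(ii) By separation, some $z\in B$ satisfies $\langle a,z\rangle\ge1/\kappa$ for all $a\in A$. The linear system $\langle a,x\rangle\le0$, $a\in A$, thus satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ) at $x^0=0$. It belongs to $\mathcal S(\kappa)$, as $\hat x=x-\kappa\phi(x)^+z$ shows.

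Start at $x^1=sz$ with small $s>0$. Then $\phi(x^1)\le s$ and $\langle b,x^1\rangle\ge s/\kappa$, while $b$ is nonpositive at the limit. So $s/\kappa\le\sum_kt_k|\langle b,u^k\rangle|$, and (1.4) gives (2.2). $\square$

**Remark 2.** With $B$ in place of $U[A]$, (2.1) holds for $\delta=\min\{\frac1{8\kappa},\frac1{10}\}$. The same proof shows that the unrestricted ALG3 satisfies (1.4) with $C$ depending on $\kappa$ only. $\diamond$

Recall that $X^*$ has *type* $\tau\in[1,2]$ with constant $T$ if
$$\mathbb E\Big\|\sum_j\pm v_j\Big\|\le T\Big(\sum_j\|v_j\|^\tau\Big)^{1/\tau}$$
for all finite families in $X^*$, with independent fair signs.

**Lemma 2.2.** *If $X^*$ has type $\tau>1$ with constant $T$, then $r_X(\kappa)\le\lceil(32T\kappa)^{\tau/(\tau-1)}\rceil$.* $\diamond$

*Proof.* Let $r$ be this number and $\bar a=\frac1r\sum_ja_j$. Let $U(a)$ consist of one $u\in B$ with $\langle\bar a,u\rangle\le-\frac12\|\bar a\|$.

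Given $A$ and $b$ as in (2.1), draw $a_1,\dots,a_r\in A$ independently with mean $b$, as in [16]. Symmetrization gives $\mathbb E\|\bar a-b\|\le4Tr^{1/\tau-1}\le\frac1{8\kappa}$. For some draw we then have $\|\bar a\|\ge\frac3{8\kappa}$ and $\langle b,u\rangle\le-\frac3{16\kappa}+\frac1{8\kappa}=-\frac1{16\kappa}$. $\square$

The most direct way of shrinking (1.3) is to take least-norm solutions of $r$ of its inequalities.

**Example 1** (Least-norm solutions). Let $X$ be an infinite-dimensional $L_p$ with $2<p<\infty$. By the KKT conditions, the least-norm solutions of the solvable systems $\langle a_j,u\rangle\le w_j$, $j\le r$, with arbitrary $w$, are the functions

$$u=-\psi\Big(\sum_jc_ja_j\Big),\qquad c\ge0.$$

Together with $0$, their normalizations form an $r$-rule, because $\psi$ is uniformly continuous from the unit sphere of $L_q$ to $L_p$. Since $L_q$ has type $q$, the proof of Lemma 2.2 shows that this rule solves $\mathcal S(\kappa)$ for some $r=O(\kappa^p)$.

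This order cannot be improved for this rule. Fix $\theta\in(2,2^{p-1})$, so that $\theta^{q-1}<2$, and put $m=\lceil4r/(2-\theta^{q-1})\rceil$. Let $(i,j,l)$ be uniformly distributed on the triples of distinct elements of $\{1,\dots,m\}$. By means of disjointly supported functions, we may work in $L_p$ of this finite space. Define

$$a_k(i,j,l)=\theta\ \text{ if }k=i,\qquad -1\ \text{ if }k\in\{j,l\},\qquad 0\ \text{ otherwise}.$$

Then $\|a_k\|^q=(\theta^q+2)/m$ and $\langle a_k,1\rangle=(\theta-2)/m$. As in Lemma 2.1(ii), the normalized system $\langle a_k,x\rangle\le0$ is calm with rank $O(m^{1/p})=O(r^{1/p})$.

Let $c\ge0$ vanish outside a set $I$ of $r$ indices. Then

$$\psi(\theta c_i-c_j-c_l)\le\theta^{q-1}c_i^{q-1}-c_j^{q-1}1_{\{i,l\notin I\}}-c_l^{q-1}1_{\{i,j\notin I\}}.$$

The mean of the right-hand side is at most $\big(\theta^{q-1}-2(1-\frac{2r}m)\big)\frac1m\sum_kc_k^{q-1}\le0$. The function $b=\frac1m\sum_ka_k$ is a positive constant, so $\langle b,u\rangle\ge0$ for every direction $u$ of the rule. Hence $\langle b,x^k\rangle$ never decreases. No sequence which starts at a positive constant approaches the solution set. $\diamond$

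## 3 Rules in $L_p$

In this section, $X=L_p(\Omega)$ with $1<p<\infty$, and $\varepsilon=\frac1{8\kappa}$.

### 3.1 Reduction to real random variables

**Lemma 3.1.** *Let $f:\mathbb R^r\to\mathbb R$ be continuous and positively homogeneous of degree $q-1$, and let $c>0$. Suppose that every real random variable $\xi$ satisfies*

$$\beta\ \mathbb Ef(\xi_1,\dots,\xi_r)\ge c\,\big(|\beta|^q-\varepsilon^q\,\mathbb E|\xi|^q\big), \tag{3.1}$$

*where $\beta=\mathbb E\xi$ and the $\xi_j$ are independent copies of $\xi$. Then a single-valued $r$-rule satisfies the hypothesis of Lemma 2.1(i).* $\diamond$

*Proof.* By homogeneity, $|f(y)|^p\le\text{const}\cdot\sum_j|y_j|^q$. So there is $K>0$ such that the function $f(a)=f(a_1(\cdot),\dots,a_r(\cdot))$ has $L_p$ norm at most $K$ whenever all $a_j\in2B^*$. Put $U(a)=\{-f(a)/K\}$ for these $a$, and $U(a)=\{0\}$ otherwise.

Given $A$ and $b$ as in (2.1), draw $a_1,\dots,a_r\in A$ independently with mean $b$. Then $u=-\mathbb Ef(a)/K$ lies in $U[A]$. Apply (3.1) to $\xi=a_1(\omega)$ and integrate over $\omega\in\Omega$. This gives

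$$-K\langle b,u\rangle\ge c\big(\|b\|^q-(2\varepsilon)^q\big)\ge c\big((2\kappa)^{-q}-(4\kappa)^{-q}\big)>0.\qquad\square$$

Both sides of (3.1) are homogeneous of degree $q$, so we may assume $\mathbb E|\xi|^q=1$ from now on.

### 3.2 Pairs of gradients for $p<2$

**Lemma 3.2.** *For $p<2$, the function $f(y_1,y_2)=y_1|y_2|^{q-2}$ satisfies (3.1) with $c=(\varepsilon/2)^{p+q-2}$.* $\diamond$

*Proof.* The left-hand side is $\beta^2\,\mathbb E|\xi|^{q-2}\ge0$, which settles the case $|\beta|\le\varepsilon$. Otherwise, Hölder's inequality gives
$$\varepsilon\le\mathbb E|\xi|\le\tfrac\varepsilon2+\Pr(|\xi|\ge\tfrac\varepsilon2)^{1/p}.$$
Hence $\mathbb E|\xi|^{q-2}\ge c$. Finally, $\beta^2\ge|\beta|^q$ because $|\beta|\le1$ and $q>2$. $\square$

### 3.3 Blocks of order $\kappa^{p/2}$ for $p>2$

Now $1<q<2$, and the function of Lemma 3.2 is unbounded on the unit sphere. We approximate $\psi(\beta)$ instead, starting from

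$$\int_0^\infty t^{-q}\sin(t\beta)\,dt=c_0\,\psi(\beta),\qquad c_0=\int_0^\infty t^{-q}\sin t\,dt>0. \tag{3.2}$$

**Lemma 3.3.** *For each $r$ there is a bounded Lipschitz function $h:\mathbb R^r\to\mathbb C$ with $h(0)=1$ such that, if $\mathbb E|\xi|^q=1$ and $t>0$,*

$$\big|\mathbb Eh(t\xi_1,\dots,t\xi_r)-e^{\mathrm it\beta}\big|\le\min\big\{2,\ (5+t|\beta|)\,t^{q/2}r^{1-q}\big\}.\qquad\diamond \tag{3.3}$$

*Proof.* Put $d(y)=\frac{2r+\mathrm iy}{2r-\mathrm iy}$ and $D=d(t\xi)$. On the complex $L_2$ space over the probability space of $\xi$, define

$$Wv=2\,\mathbb E[Dv]-Dv .$$

This operator is unitary: it is multiplication by $D$, where $|D|=1$, followed by the reflection $v\mapsto2\mathbb Ev-v$.

Expanding $W^r$ shows that $\mathbb E[W^r1]$ is a linear combination of products $\mathbb E[D^{n_1}]\cdots\mathbb E[D^{n_l}]$ with $n_j\ge1$ and $\sum n_j=r$. The coefficients do not depend on $\xi$ or $t$, and $l\le r$. Replace each product by $d(y_1)^{n_1}\cdots d(y_l)^{n_l}$. This defines a bounded Lipschitz function $h$ with

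$$\mathbb Eh(t\xi_1,\dots,t\xi_r)=\mathbb E[W^r1].$$

Taking $\xi=0$ shows $h(0)=1$. Unitarity gives $|\mathbb E[W^r1]|\le1$, hence the bound $2$.

It remains to prove the second bound when $\rho:=t^{q/2}r^{1-q}\le1$. Put

$$\theta=\frac t{2r},\qquad s=\frac{r^2}t,\qquad\zeta=\xi\,1_{\{|\xi|\le s\}},\qquad\beta'=\mathbb E\zeta .$$

The moment condition gives $\Pr(|\xi|>s)\le s^{-q}$, $\mathbb E\zeta^2\le s^{2-q}$ and $|\beta-\beta'|\le s^{1-q}$. Thus

$$\Pr(|\xi|>s)^{1/2}\le\frac\rho r,\qquad\theta|\beta'|\le\theta\|\zeta\|_2\le\frac\rho2,\qquad t|\beta-\beta'|\le\rho^2. \tag{3.4}$$

We show that $v=1-\mathrm i\theta\zeta$ is almost an eigenvector of $W$ with eigenvalue $z=e^{2\mathrm i\theta\beta'}$. The functions $Dv$ and $1+\mathrm i\theta\zeta$ agree where $|\xi|\le s$ and differ by at most $2$ elsewhere. The reflection maps $1+\mathrm i\theta\zeta$ to $v+2\mathrm i\theta\beta'$. Hence

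$$\|Wv-(v+2\mathrm i\theta\beta')\|_2\le2\rho/r .$$

Moreover,

$$v+2\mathrm i\theta\beta'-zv=(1-z)(v-1)+(1+2\mathrm i\theta\beta'-z).$$

By (3.4), the norm of this function is at most $\theta|\beta'|\rho+2\theta^2\beta'^2\le t|\beta'|\rho/r$. Since $W$ is unitary,

$$\|W^rv-z^rv\|_2\le r\|Wv-zv\|_2\le(2+t|\beta'|)\rho .$$

Now $z^r=e^{\mathrm it\beta'}$ and $\|v-1\|_2\le\rho/2$, so $|\mathbb E[W^r1]-e^{\mathrm it\beta'}|\le(3+t|\beta'|)\rho$. Replacing $\beta'$ by $\beta$ on both sides costs at most $\rho^2+\rho^3\le2\rho$. $\square$

**Corollary 3.4.** *For $p>2$ there is $C_p$ such that Lemma 3.1 applies with some $r\le C_p\kappa^{p/2}$.* $\diamond$

*Proof.* Put

$$f(y)=\int_0^\infty t^{-q}\operatorname{Im}h(ty)\,dt .$$

We have $|\operatorname{Im}h(ty)|\le\text{const}\cdot\min\{1,t\|y\|\}$ and $1<q<2$. So $f$ is finite and continuous, and it is positively homogeneous of degree $q-1$.

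Let $\bar\beta=\max\{|\beta|,\varepsilon\}$ and $\Lambda>0$. Compare $\mathbb Ef$ with (3.2), using the second bound in (3.3) for $t\le\Lambda/\bar\beta$ and the first one beyond. Since $r^{1-q}\bar\beta^{-q/2}\le(r\varepsilon^{p/2})^{1-q}$, we obtain

$$|\mathbb Ef(\xi_1,\dots,\xi_r)-c_0\psi(\beta)|\le\bar\beta^{\,q-1}\Big[\frac{(5+\Lambda)\Lambda^{1-q/2}}{1-q/2}\,(r\varepsilon^{p/2})^{1-q}+\frac{2\Lambda^{1-q}}{q-1}\Big].$$

Choose $\Lambda$, depending on $q$ only, so that the second term in the bracket is at most $c_0/4$. The first term is at most $c_0/4$ once $r\varepsilon^{p/2}$ exceeds a constant depending on $q$. For such $r$,

$$\beta\,\mathbb Ef(\xi_1,\dots,\xi_r)\ge c_0|\beta|^q-\tfrac{c_0}2\bar\beta^{\,q}\ge\tfrac{c_0}2(|\beta|^q-\varepsilon^q).\qquad\square$$

## 4 Lower bounds for arbitrary rules

Now $X$ is a Banach space which satisfies, for some $q\in(1,\infty)$,

$$\forall n\ \ \exists\text{ linear }T_n:\ell_q^n\to X^*\ \text{ with }\ \tfrac12\|y\|_q\le\|T_ny\|\le\|y\|_q\quad\forall y. \tag{4.1}$$

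Every infinite-dimensional $L_p$ has this property.

### 4.1 From rules to real functions

The rules of section 3 act pointwise through one real function. We show that every successful rule, however irregular, produces a real function of a similar kind.

Suppose that an $r$-rule $U$ solves $\mathcal S(\kappa)$ with constant $C$. Fix $m\ge r$ and put

$$\varepsilon=\frac4\kappa,\qquad\delta=\Big(\frac2{C\kappa}\Big)^q,\qquad\beta(\xi)=\frac1m\sum_i\xi_i,\qquad\nu(\xi)=\frac1m\sum_i|\xi_i|^q\qquad(\xi\in\mathbb R^m).$$

**Lemma 4.1.** *Let $\xi$ be a random vector in $\mathbb R^m$ whose law is invariant under permutations of the coordinates. Put $\beta=\beta(\xi)$ and $\gamma=\mathbb E[\beta\mid\xi_1,\dots,\xi_r]$. Then*

$$\mathbb E|\beta|^q>\varepsilon^q\,\mathbb E|\xi_1|^q\quad\Rightarrow\quad\mathbb E|\gamma|^q\ge\delta\,\mathbb E|\xi_1|^q.\qquad\diamond$$

*Proof.* Scale $\xi$ so that $(\mathbb E|\xi_1|^q)^{1/q}=\frac12$. Then $(\mathbb E|\beta|^q)^{1/q}>2/\kappa$. Take independent copies $\xi^1,\dots,\xi^n$, write $\beta^j=\beta(\xi^j)$, and put

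$$y_i=n^{-1/q}(\xi_i^1,\dots,\xi_i^n),\qquad a_i=T_ny_i,\qquad A=\{a_1,\dots,a_m\},\qquad b=\frac1m\sum_ia_i .$$

All limits below are in probability, as $n\to\infty$.

*The system is calm.* The law of large numbers gives $\|y_i\|_q\to\frac12$. For $w=n^{-1/p}(\psi(\beta^j))_{j\le n}$, it gives, by permutation invariance,

$$\langle y_i,w\rangle\to\mathbb E\,\xi_i\psi(\beta)=\mathbb E|\beta|^q,\qquad\|w\|_p\to(\mathbb E|\beta|^q)^{1/p}.$$

Each point of $\operatorname{conv}A$ has norm at least $\frac12\min_i\langle y_i,w\rangle/\|w\|_p$. Hence Lemma 2.1(ii) applies to $A$ with probability tending to $1$.

*The directions are poorly correlated with $b$.* Fix $\eta>0$ and indices $i_1,\dots,i_r$. Let $I$ be a set of exactly $r$ indices which contains them. Condition on all $\xi_i^j$ with $i\in I$ and $j\le n$. This fixes $U(a_{i_1},\dots,a_{i_r})$, and we fix $N(\eta)$ centers of balls which cover it.

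The $\beta^j$ are conditionally independent. Their conditional means $\gamma^j$ are independent copies of $\gamma$. For a center $u$, define $v\in\ell_p^n$ by $\langle y,v\rangle=\langle T_ny,u\rangle$. Then $\|v\|_p\le1$ and

$$\langle b,u\rangle=n^{-1/q}\sum_j\gamma^jv_j+n^{-1/q}\sum_j(\beta^j-\gamma^j)v_j .$$

The first term has modulus at most $(\frac1n\sum_j|\gamma^j|^q)^{1/q}$, which tends to $(\mathbb E|\gamma|^q)^{1/q}$. The second has conditional mean zero and conditional variance at most

$$\max\beta^2\cdot n^{-2/q}\|v\|_2^2\le\max\beta^2\cdot\max\{n^{-2/q},n^{-1}\}\to0 .$$

There are at most $m^rN(\eta)$ pairs of an index tuple and a center, and this number does not depend on $n$. By Chebyshev's inequality, the supremum in (2.2) is at most $(\mathbb E|\gamma|^q)^{1/q}+3\eta$ with probability tending to $1$.

For large $n$, some outcome has both properties. Letting $\eta\downarrow0$ gives $(\mathbb E|\gamma|^q)^{1/q}\ge\frac1{C\kappa}$, as claimed. $\square$

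For a tuple $I=(i_1,\dots,i_r)$ of distinct indices, put $\xi_I=(\xi_{i_1},\dots,\xi_{i_r})$. By $\operatorname{av}_I$ we denote the average over all such tuples.

**Lemma 4.2.** *There are $f:\mathbb R^r\to\mathbb R$ and $K>0$ with $|f(y)|\le K\|y\|_1^{q-1}$ for all $y$, such that $F(\xi)=\operatorname{av}_If(\xi_I)$ satisfies*

$$\beta(\xi)F(\xi)>0\qquad\text{for all }\xi\in\mathbb R^m\text{ with }|\beta(\xi)|>\varepsilon\,\nu(\xi)^{1/q}.\qquad\diamond \tag{4.2}$$

*Proof.* For any function $f$ and $\xi\in\mathbb R^m$, put

$$H(f,\xi)=\operatorname{av}_I\big[q\beta(\xi)f(\xi_I)-(q-1)|f(\xi_I)|^p\big]-\delta\big(|\beta(\xi)|^q-\varepsilon^q\nu(\xi)\big).$$

This expression is concave in $f$ and invariant under permutations of $\xi$. We look for $f$ with $H(f,\cdot)\ge0$, which implies (4.2).

First, every random vector $\xi$ admits an $f$ with $\mathbb EH(f,\xi)\ge0$. Indeed, we may symmetrize the law of $\xi$ and choose $f(\xi_1,\dots,\xi_r)=\psi(\gamma)$. Then

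$$\mathbb EH(f,\xi)=\mathbb E|\gamma|^q-\delta\big(\mathbb E|\beta|^q-\varepsilon^q\,\mathbb E|\xi_1|^q\big).$$

This is nonnegative by Lemma 4.1, because $\mathbb E|\beta|^q\le\mathbb E|\xi_1|^q$.

Next, let $Z\subset\mathbb R^m$ be finite and $0<\eta\le1$. The set
$$\{v\in\mathbb R^Z\mid v\le H(f,\cdot)\text{ on }Z\text{ for some }f\}$$
is convex. If it missed $(-\eta,\infty)^Z$, separation would give a law on $Z$ with $\mathbb EH(f,\xi)\le-\eta$ for all $f$. This was just excluded. So some $f_{Z,\eta}$ satisfies $H(f_{Z,\eta},\cdot)\ge-\eta$ on $Z$.

By Young's inequality, each square bracket in $H$ is at most $|\beta(\xi)|^q$. Hence $H(f,\xi)\ge-\eta$ at $\xi=(y,0,\dots,0)$ implies

$$(q-1)|f(y)|^p\le q\|y\|_1|f(y)|+m^r\big(\eta+(1+\delta\varepsilon^q)\|y\|_1^q\big). \tag{4.3}$$

Thus, as $Z$ increases and $\eta\downarrow0$, the net $f_{Z,\eta}(y)$ is eventually bounded for each $y$. By Tychonoff's theorem, a subnet converges pointwise to a real function $f$. Each $H(\cdot,\xi)$ depends continuously on finitely many values, so $H(f,\cdot)\ge0$. Now (4.3) holds with $\eta=0$. Since $(q-1)p=q$, this is the asserted growth bound. $\square$

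### 4.2 Two obstructions

**Theorem 4.3.** *Let $X$ satisfy (4.1).*

*(i) If $q<2$, then $r_X(\kappa)\ge9^{-1/(2-q)}\,(\kappa/12)^{p/2}$.*

*(ii) If $q>2$ and $\kappa>24/(2-2^{p-1})$, then $r_X(\kappa)\ge2$.* $\diamond$

*Proof.* Put $\alpha=q-1$.

(i) Let an $r$-rule solve $\mathcal S(\kappa)$. Choose an integer $z$ with $64<z^{2-q}\le81$ and put $m=zr^2$. The assertion follows from $\kappa\le12m^{1/p}$, so suppose $\kappa>12m^{1/p}$.

Take $F$ from Lemma 4.2. We have $\varepsilon<\frac13m^{-1/p}$ and $\nu(\xi)^{1/q}\le m^{-1/q}\|\xi\|_1$. So (4.2) yields

$$F(\xi)\sum_i\xi_i>0\qquad\text{whenever}\qquad\Big|\sum_i\xi_i\Big|\ge\tfrac13\|\xi\|_1>0. \tag{4.4}$$

Therefore $M=\sup_{\xi\ne0}|F(\xi)|/\|\xi\|_1^\alpha$ is positive, and it is finite by the growth bound. Choose $\xi\ne0$ and a sign $\sigma$ with $\sigma F(\xi)\ge\frac12Ms^\alpha$, where $s=\|\xi\|_1$.

For $V\subset\{1,\dots,m\}$, let $\xi^V$ arise from $\xi$ by replacing each coordinate in $V$ by $-2\sigma s$. If $V=\{i\}$, then $\|\xi^V\|_1\le3s$ and $-\sigma\sum_j\xi_j^V\ge s$. By (4.4), every single replacement reverses the sign of $F$:

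$$\sigma F(\xi^{\{i\}})<0\qquad\forall i. \tag{4.5}$$

Now let $V$ contain each index independently with probability $t\in[0,1]$, and put

$$P(t)=\frac{\sigma\,\mathbb EF(\xi^V)}{Ms^\alpha}.$$

Each term of $F$ involves $r$ coordinates, so $P$ is a polynomial of degree at most $r$. By (4.5),

$$P'(0)=\sum_i\frac{\sigma F(\xi^{\{i\}})-\sigma F(\xi)}{Ms^\alpha}\le-\frac m2 .$$

By the definition of $M$ and Jensen's inequality,

$$|P(t)|\le\mathbb E(1+2|V|)^\alpha\le1+(2mt)^\alpha .$$

We damp this growth with the polynomial

$$Q(t)=\frac{1-\cos(r\arccos(1-2t))}{2r^2t}.$$

It has degree $r-1$ and $Q(0)=1$. For $t=\sin^2\vartheta$ it equals $\sin^2(r\vartheta)/(r^2\sin^2\vartheta)$, so $0\le Q(t)\le\min\{1,1/(r^2t)\}$ on $(0,1]$. In particular, $Q(t)\le(r^2t)^{-\alpha}$.

Hence $R=(P-P(0))\,Q$ has degree at most $2r$ and satisfies

$$R'(0)=P'(0),\qquad|R|\le2+(2z)^\alpha\le4z^\alpha\ \text{ on }[0,1].$$

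Markov's inequality states that $|R'(0)|\le2(\deg R)^2\max_{[0,1]}|R|$. It gives $zr^2/2\le32r^2z^\alpha$, that is, $z^{2-q}\le64$. This contradicts the choice of $z$.

(ii) Suppose that a $1$-rule solves $\mathcal S(\kappa)$, and apply Lemma 4.2 with $m=3$. By the assumption on $\kappa$, there is $\theta\in(2^{p-1},2)$ with $\varepsilon<(2-\theta)/6$. Note that $\theta^\alpha>2$.

For $s\ne0$, condition (4.2) applies to $(s,s,s)$ and to $(s,s,-\theta s)$. It gives

$$sf(s)>0\qquad\text{and}\qquad s\,\big(2f(s)+f(-\theta s)\big)>0 .$$

Since $f(s)$ and $f(-\theta s)$ have opposite signs, $|f(-\theta s)|<2|f(s)|$ follows. Iteration yields the contradiction

$$0<f(1)\le2^k\,|f((-\theta)^{-k})|\le K(2\theta^{-\alpha})^k\to0.\qquad\square$$

### 4.3 The block size of a Banach space

**Theorem 4.4.** *Let $X$ be infinite-dimensional and $\kappa\ge1$.*

*(i) If $X$ is a Hilbert space, then $r_X(\kappa)=1$.*

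*(ii) If $X=L_p(\Omega)$ with $1<p<2$, then $r_X(\kappa)\le2$, with equality for $\kappa>24/(2-2^{p-1})$.*

*(iii) If $X=L_p(\Omega)$ with $2<p<\infty$, there are $c_p,C_p>0$, depending on $p$ only, such that*

$$c_p\,\kappa^{p/2}\le r_X(\kappa)\le C_p\,\kappa^{p/2}.\qquad\diamond$$

*Proof.* For the classical case (i), identify $X^*$ with $X$ and put $U(a)=\{-a/\max\{2,\|a\|\}\}$. Then $u=-b/2$ verifies (2.1). The upper bounds in (ii) and (iii) follow from Lemmas 2.1, 3.1, 3.2 and Corollary 3.4. The lower bounds are Theorem 4.3. $\square$

For general spaces we use the Maurey–Pisier theorem [11], [12, Chapter 13]. If $X^*$ is infinite-dimensional and $\tau$ is the supremum of its types, then $X^*$ contains $(1+\eta)$-isomorphic copies of $\ell_q^n$ for all $q\in[\tau,2]$, all $n$ and all $\eta>0$.

**Theorem 4.5.** *Let $X$ be infinite-dimensional, and let $\tau$ be the supremum of the types of $X^*$.*

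*(i) If $\tau=1$, then $r_X(\kappa)=\infty$ for all $\kappa>12$. This includes $L_1$, $L_\infty$, $c_0$ and $C(K)$.*

*(ii) If $\tau>1$ and $p=\tau/(\tau-1)$, then $r_X(\kappa)$ is finite and $O(\kappa^{p+\eta})$ for every $\eta>0$. If also $\tau<2$, then $r_X(\kappa)\ge c_p\kappa^{p/2}$.* $\diamond$

*Proof.* If $\tau=1$, then (4.1) holds for every $q\in(1,2)$. Let $q\downarrow1$, so that $p\to\infty$, in Theorem 4.3(i). The duals of the listed spaces contain every $\ell_1^n$ isometrically and hence have $\tau=1$. Part (ii) follows from Lemma 2.2 and from Theorem 4.3(i) with $q=\tau$. $\square$

**Comments:**

(i) The lower bounds use only the linear systems of Lemma 2.1(ii). These satisfy MFCQ, and their number of inequalities is fixed: $m=3$ in Theorem 4.3(ii) and $m=zr^2$ in Theorem 4.3(i). So it does not help to assume metric regularity, or to let $C$ depend on $m$.

(ii) For $1<p<2$, one rule serves all $\kappa$. ALG3 keeps its linear convergence on $\mathcal S(\kappa)$ when $u$ is restricted to convex combinations of the $m^2$ functions $-Dg_i(x^k)\,|Dg_j(x^k)|^{q-2}/K$, with $K$ from Lemma 3.1. System (1.3) then becomes a finite linear system in the weights.

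(iii) For $2<p<\infty$, no fixed block size serves all $\kappa$. By Example 1, least-norm solutions of subsystems need, in order of magnitude, the square of the optimal block size.

(iv) The block size counts gradients per direction, not arithmetic operations, and we have not optimized the constant in (1.4). For general spaces, the exact growth of $r_X(\kappa)$ within the bounds of Theorem 4.5(ii) remains open.

## References

[1] S. Agmon. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6: 382–392, 1954.

[2] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf. Quantum lower bounds by polynomials. *Journal of the ACM*, 48: 778–797, 2001.

[3] J. Blanchet, M. Szegedy and G. Wang. Quadratic speed-up in infinite variance quantum Monte Carlo. arXiv:2401.07497, 2024.

[4] Y. Censor and S.A. Zenios. *Parallel Optimization: Theory, Algorithms, and Applications.* Oxford University Press, New York, 1997.

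[5] J. Heerda and B. Kummer. Characterization of calmness for Banach space mappings. Preprint, Humboldt-Universität zu Berlin, 2006.

[6] S. Heinrich. Quantum summation with an application to integration. *Journal of Complexity*, 18: 1–50, 2002.

[7] D. Klatte, A. Kruger and B. Kummer. From convergence principles to stability and optimality conditions. *Journal of Convex Analysis*, 19: 1043–1072, 2012.

[8] D. Klatte and B. Kummer. Optimization methods and stability of inclusions in Banach spaces. *Mathematical Programming*, 117: 305–330, 2009.

[9] R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. *Proceedings of SODA*, 2023. arXiv:2208.07544.

[10] B. Kummer. Inclusions in general spaces: Hoelder stability, solution schemes and Ekeland's principle. *Journal of Mathematical Analysis and Applications*, 358: 327–344, 2009.

[11] B. Maurey and G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Mathematica*, 58: 45–90, 1976.

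[12] V.D. Milman and G. Schechtman. *Asymptotic Theory of Finite Dimensional Normed Spaces.* Lecture Notes in Mathematics 1200. Springer, Berlin, 1986.

[13] T.S. Motzkin and I.J. Schoenberg. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6: 393–404, 1954.

[14] A.S. Nemirovsky and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York, 1983.

[15] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4: 301–313, 1994.

[16] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5. École Polytechnique, Palaiseau, 1981.

[17] W.J. Stiles. Closest-point maps and their products. *Nieuw Archief voor Wiskunde* (3), 13: 19–29, 1965.
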